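# A SHORT CONVERGENCE PROOF FOR NONLINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of Mangasarian's convergence criterion for the Frank-Wolfe algorithm. The objective is a ratio of two continuously differentiable functions on a polytope, subject to his convexity, sign and boundedness conditions. The idea is that, if an accumulation point were not optimal, infinitely many steps would each lower the objective by a fixed amount. An accumulation point exists when the polytope is bounded or the iterates are taken on the search segments. The original step rule also admits sequences with no accumulation point, and an appendix shows that their objective values still converge to the minimum.

## The Problem

Let Γ be a polytope in $E^n$, that is, an intersection of finitely many closed half-spaces, possibly unbounded. Let φ and ψ be continuously differentiable on Γ, with ψ nowhere zero. The program to be solved is

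$$(1)\qquad \min_{x\in\Gamma}\theta(x),\qquad \theta=\frac{\varphi}{\psi}.$$

Mangasarian [5] gave conditions under which the Frank-Wolfe algorithm [4] solves (1). He showed that they make θ pseudo-convex. For convergence he referred to Berge and Ghouila-Houri [1, p. 91], noting that their argument for convex functions carries over.

The usual way to complete such a proof is to show that accumulation points are stationary, and then to deduce optimality from pseudo-convexity. Stationarity is obtained by following a convergent subsequence and passing to the limit in both the linear subproblem and the line search. Versions for various step rules appear in Zangwill [11], Bertsekas [2, Section 2.2] and Yagishita [10].

The closest work to ours estimates objective values directly. Xu [9, Theorem 3.2] treats convex functions on bounded sets, using an auxiliary sequence of step lengths and a lemma on recursive inequalities. Martínez-Rubio [6, Theorem 9] treats quasar-convex functions, but needs a Lipschitz gradient and a compact feasible set. Neither theorem covers (1) under the hypotheses of [5].

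The proof below has two steps: (i) one tangent inequality bounds the initial slopes of the line searches away from zero; (ii) by uniform continuity, half of this bound persists over a fixed fraction of each segment. It needs no stationarity theorem, no limit of subproblems or line searches, no recursion lemma and no theory of generalized convexity.

Both tools are known. The inequality in (i) occurs inside the proof of Lemma 1 of [5], where it is used only to determine a sign. Step (ii) is a standard device for descent methods; see [7, Chapter 14]. The simplification comes from keeping the size of the bound in (i), so that (ii) applies at once.

## A Tangent Inequality for Fractional Functions

The conditions of [5] are that one alternative from each of the following lists holds throughout Γ:

$$(A)\ \begin{cases}1.&\varphi\text{ convex and }\psi>0,\\ 2.&\varphi\text{ concave and }\psi<0;\end{cases}
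\qquad
(B)\ \begin{cases}1.&\psi\text{ affine},\\ 2.&\psi\text{ convex and }\varphi\le0,\\ 3.&\psi\text{ concave and }\varphi\ge0.\end{cases}$$

**Lemma.** Under (A) and (B), all $x,y\in\Gamma$ satisfy

$$(2)\qquad \nabla\theta(x)(y-x)\le\frac{\psi(y)}{\psi(x)}\,\bigl(\theta(y)-\theta(x)\bigr).$$

*Proof:* Fix $x$ and call the right side $h(y)$. Then $h(x)=0$, $\nabla h(x)=\nabla\theta(x)$, and

$$h(y)=\frac{1}{\psi(x)}\,\varphi(y)+\frac{-\varphi(x)}{\psi(x)^2}\,\psi(y).$$

The first term is convex by (A) and the second by (B). Inequality (2) says that the convex function $h$ lies above its tangent plane at $x$. Q.E.D.

Up to a constant factor, $h$ is the parametric function $\varphi-\gamma\psi$ used by Dinkelbach [3], with $\gamma=\theta(x)$.

## The Frank-Wolfe Algorithm

The algorithm presupposes that Γ has a vertex. Its linear subproblems then have optimal vertices provided that

(C) for every $x\in\Gamma$, the function $y\mapsto\nabla\theta(x)y$ is bounded below on Γ.

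Fix $\sigma\in(0,1]$. Starting from any $x^1\in\Gamma$, the algorithm repeats the following step.

(D) Take a vertex $v^k$ minimizing $\nabla\theta(x^k)y$ over $y\in\Gamma$, a number $\rho^k\in[\sigma,1]$, and any $x^{k+1}\in\Gamma$ with

$$\theta(x^{k+1})\le(1-\rho^k)\,\theta(x^k)+\rho^k\min_{z\in[x^k,v^k]}\theta(z).$$

Thus each step achieves at least the fraction σ of the best decrease available on its segment:

$$(3)\qquad \theta(x^k)-\theta(x^{k+1})\ge\sigma\bigl(\theta(x^k)-\theta(z)\bigr)\quad\text{for all }z\in[x^k,v^k].$$

Taking $z=x^k$ shows that the values $\theta(x^k)$ never increase.

**Convergence Criterion for Fractional Programs.** Let φ and ψ be continuously differentiable on the polytope Γ, let (A), (B) and (C) hold, and let $x^1,x^2,\dots$ satisfy (D). Then, for every accumulation point $x^0$ of this sequence,

$$(4)\qquad \lim_{k\to\infty}\theta(x^k)=\min_{x\in\Gamma}\theta(x)=\theta(x^0).$$

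Such a point exists if Γ is bounded, or if $x^{k+1}\in[x^k,v^k]$ for all $k$.

*Proof:* By monotonicity and continuity, $\theta(x^k)$ decreases to $\theta(x^0)$. Suppose that $\theta(y)=\theta(x^0)-\varepsilon$ for some $y\in\Gamma$ and $\varepsilon>0$.

Let $K$ be the intersection of Γ with a closed ball containing all the vertices and infinitely many terms $x^k$. Consider only the indices $k$ with $x^k\in K$, and put $d^k=v^k-x^k$. Since ψ has constant sign, the choice of $v^k$ and (2) give

$$(5)\qquad \nabla\theta(x^k)d^k\le\nabla\theta(x^k)(y-x^k)\le-2c,\qquad\text{where } c=\frac{\varepsilon\,|\psi(y)|}{2\max_K|\psi|}>0.$$

The $d^k$ are bounded and ∇θ is uniformly continuous on the compact convex set $K$. Hence there is a $\tau\in(0,1]$, independent of $k$, such that

$$\nabla\theta(x^k+td^k)d^k\le-c\qquad(0\le t\le\tau).$$

Therefore $\theta(x^k+\tau d^k)\le\theta(x^k)-c\tau$. By (3), infinitely many steps lower θ by at least $\sigma c\tau$, which is impossible because $\theta(x^k)$ converges. This proves (4).

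In the last assertion, the sequence lies in a compact set, namely Γ or the convex hull of $x^1$ and the vertices. Q.E.D.

*Remark:* In [5] the existence of $x^0$ is asserted without restriction. Read literally, however, (D) lets $x^{k+1}$ leave the segment, and the assertion can then fail. For example, take

$$\Gamma=[0,1]\times[0,\infty),\quad \varphi(x)=x_1,\quad \psi=1,\quad x^k=(2^{-k},k),\quad v^k=(0,0),\quad \rho^k=\sigma=\tfrac12 .$$

Conditions (A) to (D) hold, yet there is no accumulation point. The proof above covers every sequence for which the conclusion stated in [5] can hold. For the remaining sequences, the Appendix establishes the first equality in (4).

## Bi-Nonlinear Programs

The criterion of [5] for products is a special case.

**Convergence Criterion for Products.** Let $\theta=\varphi\chi$ satisfy (C), where φ and χ are continuously differentiable on the polytope Γ. Suppose that one of the following holds on Γ:

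(E) φ is convex and nonpositive, and χ is concave and positive;

(F) φ is concave and nonnegative, and χ is convex and negative.

Then the conclusions of the preceding criterion hold for θ.

*Proof:* Changing the sign of both factors turns (F) into (E). Under (E), the function $\psi=1/\chi$ is convex, because χ is concave and $s\mapsto1/s$ is convex and decreasing for $s>0$. So $\theta=\varphi/\psi$ satisfies (A1) and (B2). Q.E.D.

## Remarks

Conditions (A) and (B) entered the convergence proof only to supply a constant $c>0$ in (5). Suppose instead that θ is any continuously differentiable pseudo-convex function, so that $\theta(y)<\theta(x)$ implies $\nabla\theta(x)(y-x)<0$. Then $x\mapsto\nabla\theta(x)(y-x)$ is continuous and negative on the compact set $\{x\in K:\theta(x)\ge\theta(x^0)\}$, and its maximum there can serve as $-2c$. The same proof therefore gives the general Frank-Wolfe theorem quoted in [5], with the same proviso on the existence of $x^0$.

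The earlier stationarity proofs are not long, and the saving over them consists of the omitted steps listed in the first section. We know the argument of [1] only through the account in [5].

## Appendix

This supplement treats sequences with no accumulation point. Nothing above depends on it.

**Proposition.** Let φ and ψ be continuously differentiable on the polytope Γ, and let (A), (B) and (C) hold. If $x^1,x^2,\dots$ is any sequence satisfying (D), then θ attains its minimum on Γ and $\theta(x^k)$ converges to that minimum.

*Proof:* If $\theta(x^2)=\theta(x^1)$, the constant sequence $x^1,x^1,\dots$ satisfies (D). By the criterion $x^1$ is optimal, and the result follows. So assume that

$$\alpha=\theta(x^2)<\beta=\theta(x^1).$$

We shall construct a bounded sequence that satisfies (D) and has the same objective values.

Changing the signs of both φ and ψ if necessary, assume $\psi>0$. By the proof of the Lemma, $f_\gamma=\varphi-\gamma\psi$ is convex whenever γ is a value of θ.

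By the Minkowski-Weyl theorem [8, Theorem 19.1], Γ is the sum of the convex hull $P$ of a finite set and the cone generated by finitely many vectors $r_j$. Write

$$x^k=p^k+\sum_j s_j^k r_j,\qquad p^k\in P,\quad s_j^k\ge0 .$$

By (C), $\nabla\theta(x)r_j\ge0$ on Γ, so θ is nondecreasing in each direction $r_j$. Let $J$ be the set of indices $j$ for which $s_j^1,s_j^2,\dots$ is unbounded. We claim that

$$(6)\qquad \nabla\theta(x)r_j=0\qquad(x\in\Gamma,\ j\in J).$$

Fix $j\in J$ and put $r=r_j$. We use a standard fact about recession directions (compare [8, Section 8]).

(R) Let $f$ be convex and differentiable on Γ. If $f$ is bounded above on points $q^i+t_ir$, with the $q^i\in\Gamma$ bounded and the $t_i\ge0$ unbounded, then $\nabla f(x)r\le0$ for every $x\in\Gamma$.

This follows from the inequality $f(q^i+t_ir)\ge f(x)+\nabla f(x)(q^i-x)+t_i\nabla f(x)r$.

For $k\ge2$ we have $\theta(p^k+s_j^kr)\le\theta(x^k)\le\alpha$, and so $f_\alpha(p^k+s_j^kr)\le0$. By (R), $f_\alpha$ is nonincreasing in the direction $r$. On the ray $z=x^1+tr$, $t\ge0$, we have $\theta(z)\ge\beta$, whence

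$$0<(\beta-\alpha)\psi(z)\le f_\alpha(z)\le f_\alpha(x^1).$$

Thus ψ and $f_\alpha$ are bounded on this ray, and so is every $f_\gamma=f_\alpha+(\alpha-\gamma)\psi$. Given $x\in\Gamma$, apply (R) to $f_\gamma$ with $\gamma=\theta(x)$. This gives

$$\psi(x)\nabla\theta(x)r=\nabla f_\gamma(x)r\le0,$$

which proves (6).

Now put $u^k=p^k+\sum_{j\notin J}s_j^kr_j$, a bounded sequence in Γ. By (6),

$$\theta\bigl((1-t)u^k+ty\bigr)=\theta\bigl((1-t)x^k+ty\bigr)\qquad(y\in\Gamma,\ 0\le t\le1).$$

Setting $t=0$ gives $\theta(u^k)=\theta(x^k)$. Differentiating at $t=0$ gives $\nabla\theta(u^k)(y-u^k)=\nabla\theta(x^k)(y-x^k)$, so $v^k$ also solves the linear subproblem at $u^k$. Setting $y=v^k$ shows that θ has the same minimum on $[u^k,v^k]$ as on $[x^k,v^k]$.

Hence $u^1,u^2,\dots$ satisfies (D) with the same $v^k$ and $\rho^k$. Being bounded, it has an accumulation point, and (4) applied to this sequence gives the result. Q.E.D.

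## REFERENCES

[1] Berge, C., and A. Ghouila-Houri, *Programming, Games and Transportation Networks*, Wiley, New York, 1965.

[2] Bertsekas, D. P., *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[3] Dinkelbach, W., "On nonlinear fractional programming," *Management Science*, **13**, 1967, 492–498.

[4] Frank, M., and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, **3**, 1956, 95–110.

[5] Mangasarian, O. L., "Nonlinear fractional programming," *Journal of the Operations Research Society of Japan*, **12**, 1969, 1–10.

[6] Martínez-Rubio, D., "Smooth quasar-convex optimization with constraints," arXiv:2510.01943, 2025.

[7] Ortega, J. M., and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[8] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

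[9] Xu, H.-K., "Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces," arXiv:1710.07367, 2017.

[10] Yagishita, S., "Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions," arXiv:2505.01092, 2025.

[11] Zangwill, W. I., *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.
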